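\documentclass{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\CO}{\mathbb{C}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{Energy Drift at Every Small Sampling Period in \\ Symplectic Splitting Models of a Polynomial \\ Port-Hamiltonian System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Symplectic models of analytic lossless systems nearly conserve energy for exponentially long times. It is shown that this property can fail over infinite time, however fast the sampling. The example is an explicit port-Hamiltonian system with three degrees of freedom, one quadratic constraint and a polynomial potential. Fix a compact interval of positive energies and then a sufficiently small positive coupling constant. For \emph{every} sufficiently small sampling period, the unforced model has an orbit whose energy sweeps the interval infinitely often. The result covers RATTLE, St\"ormer--Verlet and kick--drift splitting methods of any order. It follows that no choice of output makes these models passive with a storage function close to the energy.
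\end{abstract}

\begin{keywords}
port-Hamiltonian systems, symplectic integration, sampled-data systems, energy drift, Arnold diffusion
\end{keywords}

\section{Introduction}

A lossless port-Hamiltonian (PH) system gains or loses energy only through its ports. Passivity-based control rests on this balance, so a sampled-data model intended for control design should have one too. Casta\~nos, Michalska, Gromov and Hayward~\cite{castanos} proposed to obtain it from symplecticity. They write a mechanical system in Cartesian coordinates with constraints and discretize it by Reich's splitting method~\cite{reich}. They then identify the model with the sampling of another PH system, which has a nearby Hamiltonian and a redefined output. The identification uses a series whose convergence, as they note, is left aside.

Our question is whether the practical content of that statement survives. \emph{If the sampling period $h$ is small enough, does the energy of the unforced model stay close to its initial value for all time?} Any storage function close to the energy would guarantee this, whatever the output.

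For analytic systems, the energy error along orbits in a compact set is small for times of order $e^{c/h}$~\cite{benettin,hairer2003,hairer}. It is small for all time on the invariant tori that survive discretization~\cite{shang}. On the negative side, a symplectic method cannot in general conserve the energy exactly~\cite{ge}, and discretization splits separatrices~\cite{ushiki,fiedler}. These obstructions concern exact conservation and do not answer the question. They already occur with one degree of freedom, where invariant curves keep the energy error small forever. Exact balances are available for other kinds of models, such as discrete-gradient models~\cite{celledoni} and exactly sampled systems with a modified output~\cite{mattioni}.

With more degrees of freedom one expects a drift of the type discovered by Arnold~\cite{arnold}. The closest results known to us are those of Gelfreich and Turaev~\cite{gelfreich}, for generic analytic symplectic maps with a normally hyperbolic cylinder and transverse homoclinics, and of Clarke and Turaev~\cite{clarke}, for generic analytic convex billiards near the boundary. Both obtain drift by perturbing the system. Here the system and the method are given, $h$ tends to zero, and the effect to be detected is exponentially small in $1/h$.

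\subsection*{Contribution}
We answer the question in the negative (Theorem~\ref{thm:main}). For the polynomial system~\eqref{eq:V}, with a small fixed coupling, every kick--drift splitting model has an energy drift whose size is independent of $h$. This holds at every sufficiently small $h$, with no genericity assumption. The models of~\cite{castanos} built on such splittings are included, and for this system no redefinition of the output makes them passive with a nearby storage function (Corollary~\ref{cor:storage}). We know of no earlier proof of such a drift for a fixed analytic system and all small step sizes.

The proof estimates no exponentially small quantity. One oscillator of the system has split separatrices at every small $h$, by Ushiki's theorem~\cite{ushiki}. It can therefore acquire, and later shed, arbitrarily small amounts of spurious energy. A second oscillator transfers a fixed fraction of these amounts to a rotor. The fraction is a second derivative of a scattering map, so it can be read from the continuous-time system.

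The use of a rotor, with a coupling that vanishes on an invariant cylinder, is due to Arnold~\cite{arnold}. Scattering maps and their concatenation by an inclination lemma are taken from~\cite{delshams,gelfreich,gidea}, and the limits in Lemma~\ref{lem:wave} are wave operators as in~\cite{nelson}. The new ingredient is the second-order transfer in Lemmas~\ref{lem:scat} and~\ref{lem:step}.

\subsection*{Paper structure}
Section~\ref{sec:pH} presents the system. Section~\ref{sec:models} defines the models and collects the facts needed about their invariant manifolds. The main theorem is stated and proved in~\S~\ref{sec:main}, where its consequences for passivity and damping are also drawn.

\section{An implicit port-Hamiltonian system} \label{sec:pH}

\subsection{The implicit representation}

Take unit masses, positions $r=(x,z,r_1,r_2)\in\RE^4$, momenta $p$, and the constraint $g(r)=r_1^2+r_2^2-1=0$. With $W(s)=s^4/4-s^2/2$, the potential is
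\begin{equation} \label{eq:V}
 V(r)=\mu^2W(x)+W(z)+\varepsilon z^4(r_1+x^2)\;,\qquad \mu=\tfrac1{100}\;,\quad 0\le\varepsilon\le\tfrac18\;.
\end{equation}
The system consists of two double-well oscillators and a bead on a circle. A torque $u$ acts on the bead through $U(r)=(0,0,-r_2,r_1)^\top$, so
\[
 \dot r=p\;,\qquad \dot p=-\nabla V-\nu\nabla g+Uu\;,\qquad g=0\;,\qquad y=U^\top p\;.
\]
The energy $H=|p|^2/2+V$ is proper and bounded from below, and $\dot H=uy$. The system is thus lossless. We set $u=0$ until~\S~\ref{sec:balance}.

\subsection{Explicit coordinates}

Put $(r_1,r_2)=(\cos\theta,\sin\theta)$ and let $I=y$ be the angular momentum of the bead. The state is $X=(w,c,\zeta)$, with $w=(x,p_x)$, $c=(\theta,I)$ and $\zeta=(z,p_z)$. Then
\[
 H=H_x(w)+\tfrac12I^2+H_z(\zeta)+\varepsilon z^4(\cos\theta+x^2)\;,
\]
where $H_x=p_x^2/2+\mu^2W(x)$ and $H_z=p_z^2/2+W(z)$. We write $D_H$ for the Hamiltonian vector field. Norms are Euclidean, except that $p_x$ is measured in units of $\mu$, that is, $|w|^2=x^2+p_x^2/\mu^2$.

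Both oscillators have a saddle at the origin. The right homoclinic loop of $H_z$ is
\[
 \gamma(s)=(z_0(s),\dot z_0(s))\;,\qquad z_0(s)=\sqrt2\,\operatorname{sech}s\;.
\]
The cylinder $\{w=0,\zeta=0\}$ is invariant, and we identify its points with $c$. On it the bead rotates freely and $H=I^2/2$.

Given $0<E_1<E_2$, define the annulus
\[
 \cA=\{w=0,\ \zeta=0,\ \sqrt{2E_1}\le I\le\sqrt{2E_2}\}\;.
\]
Fix compact intervals $J,J^+\subset(0,\infty)$ with $[\sqrt{2E_1},\sqrt{2E_2}]\subset\operatorname{int}J$ and $J\subset\operatorname{int}J^+$. The orbits that we construct lie in the bounded open set
\[
 \cK=\{|w|<3,\ |\zeta|<3,\ |I|<1+\max J^+\}\;.
\]

\section{Sampled-data models for the unforced system} \label{sec:models}

\subsection{Splitting methods}

A \emph{kick} is the flow of the potential energy and a \emph{drift} is the flow of the kinetic energy. A \emph{kick--drift splitting} is a finite composition of kicks of durations $b_ih$ and drifts of durations $a_ih$, with real constants satisfying $\sum a_i=\sum b_i=1$. It can be applied in the coordinates $(x,z,\theta)$, or in $\RE^4$ without the constraint. If $\psi_h$ is of the second kind, the model of~\cite{reich,castanos} is
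\begin{equation} \label{eq:reich}
 \Psi_h=\Phi_{\nu_2,h/2}\circ\psi_h\circ\Phi_{\nu_1,h/2}\;,\qquad \Phi_{\nu,t}(r,p)=(r,p-t\nu\nabla g(r))\;.
\end{equation}
The multipliers are those that restore $g=0$ and $\nabla g^\top p=0$ and stay bounded as $h\to0$. We use only the following properties of a model.

\begin{assumption} \label{ass:model}
\begin{romannum}
 \item The map $\Psi_h(X)$ is smooth in $(h,X)$ on a neighborhood of $\{h=0\}$, is symplectic, and equals $X+hD_H(X)+\cO(h^2)$.
 \item It commutes with the reflection $w\mapsto-w$.
 \item It has the form $\Psi_h=\Psi_h^0+\cO(|\zeta|^3)$, where
 \[
  \Psi_h^0(w,c,\zeta)=(f(w),\tau(c),A\zeta)\;,\qquad\tau(\theta,I)=(\theta+\alpha(I),I)\;.
 \]
 Here $A$ is a matrix, and $f$, $\alpha$ and $A$ depend on $h$.
 \item The map $f$ is polynomial and has a polynomial inverse.
\end{romannum}
\end{assumption}

It follows that $f$ and $A$ preserve area. They are consistent methods for $H_x$ and $(p_z^2-z^2)/2$, respectively. Also $\alpha=hI+\cO(h^2)$ in $C^1$, so $\alpha>0$ and $\alpha'>0$ on $J^+$ for small $h>0$. From now on, the meaning of ``small $h$'' may depend on $\varepsilon$, on $J^+$ and on the model.

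\begin{proposition} \label{prop:models}
Assumption~\ref{ass:model} holds for every kick--drift splitting in $(x,z,\theta)$ and for~\eqref{eq:reich} with any kick--drift splitting $\psi_h$. It also holds for compositions of these models with fixed fractions of the step that add up to one.
\end{proposition}

\begin{proof}
Let $\Psi_h^0$ be the same method applied to $V^0=\mu^2W(x)-z^2/2$. Kicks and drifts preserve $\{\zeta=0\}$ and commute with the reflection, and $\nabla V-\nabla V^0=\cO(|z|^3)$. The map $f$ is a composition of polynomial shears. This proves the first case, with $\alpha=hI$.

The map~\eqref{eq:reich} is symplectic and consistent~\cite{reich,castanos}. If $r'$ is the new position, then $g(r')/h^2$ is smooth in $(h,X,\nu_1)$. At $h=0$ it is affine in $\nu_1$, with slope $-|\nabla g|^2/2\ne0$. By the implicit function theorem, $\nu_1$ is smooth and changes by $\cO(|\zeta|^3)$ when $V$ is replaced by $V^0$. The last factor in~\eqref{eq:reich} is an orthogonal projection of the momentum. Both impulses act on the bead alone and are radial, so (ii)--(iv) hold with $\alpha=\arcsin(hI)$. All four properties pass to compositions.
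\end{proof}

Compositions give models of arbitrarily high order~\cite{hairer}.

\subsubsection*{Example: RATTLE}

Let $\psi_h$ be the St\"ormer--Verlet method. Then~\eqref{eq:reich} is RATTLE. In explicit coordinates it consists of a kick of duration $h/2$, the update
\[
 (x,z,\theta)\mapsto(x+hp_x,\ z+hp_z,\ \theta+\arcsin(hI))\;,
\]
and another kick of duration $h/2$. A held input adds $hu/2$ to $I$ in each kick.

\subsection{The planar factor}

For small $h$, the origin is a saddle of $f$ with eigenvalues $\lambda^{\pm1}$, where $\lambda=1+\mu h+\cO(h^2)$. Let $(\xi,\eta)$ be linear coordinates with $Df(0)=\operatorname{diag}(\lambda,\lambda^{-1})$. We choose them to converge, as $h\to0$, to those given by $x=\xi+\eta$ and $p_x=\mu(\xi-\eta)$. The unstable and stable curves of the saddle are denoted by $W_f^u$ and $W_f^s$.

\begin{lemma} \label{lem:kam}
For small $h$, if $|w|\le1/10$, then $|f^n(w)|<7/4$ for all $n\in\mathbb Z$.
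\end{lemma}

\begin{proof}
The level curves $H_x=\mu^2e$ with $1/20\le e\le1/10$ surround the disc $|w|\le1/10$ and lie in $|w|<3/2$. Their period is analytic in $e>0$ and is unbounded as $e\to0$, so its derivative is nonzero on some subannulus of these curves. Moser's twist theorem~\cite{moser1962} states that an exact area-preserving map that is smoothly close to an integrable twist map has an invariant curve around the annulus. It applies to $f^{\lfloor1/h\rfloor}$, which converges with all derivatives to the time-one flow of $H_x$. The disc bounded by the curve is invariant under this iterate. The intermediate iterates follow the flow with an error that tends to zero.
\end{proof}

The next lemma is Ushiki's theorem. A short proof is included because it is the source of the drift.

\begin{lemma}\cite{ushiki} \label{lem:ushiki}
The curves $W_f^u$ and $W_f^s$ have no arc in common.
\end{lemma}

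\begin{proof}
Since $f$ is an automorphism of $\CO^2$, the Poincar\'e parametrizations of these curves extend to entire injective immersions $P^u,P^s:\CO\to\CO^2$ that vanish at $0$. A common arc gives a one-dimensional irreducible component of the analytic set $\{(a,b):P^u(a)=P^s(b)\}$. This component is the graph of an injective holomorphic function $k$ on an open set $D\subset\CO$. The graph is closed, so $|k|\to\infty$ at every finite boundary point of $D$.

Extend $1/k$ by zero outside $D$. Rad\'o's theorem~\cite{rudin} states that a continuous function that is holomorphic off its zero set is holomorphic. Applied away from the possible zero of $k$, it shows that $k$ is meromorphic on $\CO$. Being injective, $k$ is a M\"obius map.

If $k(\infty)$ is finite, then $P^u=P^s\circ k$ is bounded and hence constant. Otherwise $k$ is affine with $k(0)=0$, and the two curves are tangent at the saddle. Both conclusions are false.
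\end{proof}

Consequently, each curve returns arbitrarily close to the saddle, where it looks like a straight line that misses the origin.

\begin{lemma} \label{lem:lines}
For each small $h$ there are $\xi_0,\eta_0>0$ with the following property. For any $0<a_1<a_2$, the dilated curves $\lambda^kW_f^u$ and $\lambda^kW_f^s$ contain arcs that converge in $C^1$, as $k\to\infty$, to $[a_1,a_2]\times\{\eta_0\}$ and $\{\xi_0\}\times[a_1,a_2]$, respectively.
\end{lemma}

\begin{proof}
Apply the stable manifold theorem to $f^{\lfloor1/h\rfloor}$. As $h\to0$, the right branches of the two curves converge in $C^1$, on compact arcs, to the right loop of $H_x$. Near $(\sqrt2,0)$ they are therefore analytic graphs over a fixed interval of $p_x$. The graphs are distinct by Lemma~\ref{lem:ushiki}.

We claim that they cross. Join them by a segment $\ell$ of positive length on which $p_x$ is constant and near zero. The segment and the two branches form a closed curve through the saddle, which encloses the same signed area as its image. Hence the quadrilateral bounded by $\ell$, $f(\ell)$ and the two graphs has signed area zero. The arc $f(\ell)$ is transverse to the graphs, because $f$ is $C^1$-close to the identity. It is disjoint from $\ell$, because $f$ strictly decreases $p_x$ there. If the graphs did not cross, the signed area would be nonzero.

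By~\cite{moser1956}, an analytic area-preserving map near a saddle has the normal form
\[
 (\xi,\eta)\mapsto\big(\Lambda(\xi\eta)\,\xi,\ \eta/\Lambda(\xi\eta)\big)\;,\qquad\Lambda(0)=\lambda\;.
\]
The change of coordinates is analytic and tangent to the identity, so it does not affect the limits in the statement. A forward iterate of a crossing point is $(0,\eta_0)$ with $\eta_0>0$. Near it, $W_f^u$ contains a graph $\eta=\eta_0+\chi(\xi)$ over small $\xi>0$. Here $\chi$ is a convergent series in positive fractional powers, so $\chi$ and $\xi\chi'$ tend to zero with $\xi$.

Take $\xi=\lambda^{-2k}a$, iterate $k$ times and multiply by $\lambda^k$. The result is
\[
 \big(a\,(\Lambda/\lambda)^k,\ (\eta_0+\chi)(\lambda/\Lambda)^k\big)\;,\qquad\Lambda/\lambda=1+\cO(\lambda^{-2k})\;,
\]
which tends to $(a,\eta_0)$ in $C^1[a_1,a_2]$. The same argument for $f^{-1}$ treats $W_f^s$.
\end{proof}

\subsection{Stable and unstable fibers}

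Write $\Psi=\Psi_h$, and in this subsection consider only orbits in $\cK$. The cylinder $\cC=\{w=0,\zeta=0,I\in\operatorname{int}J^+\}$ is normally hyperbolic. Indeed, the normal derivative is the constant hyperbolic matrix $Df(0)\oplus A$, while $D\tau^n$ grows linearly. For $c\in\cC$, let $W^s(c)$ be the set of points $X$ such that $\operatorname{dist}(\Psi^nX,\tau^nc)\to0$ as $n\to\infty$. Define $W^u(c)$ with $n\to-\infty$. We recall the fibration theorem and the inclination lemma in this setting.

\begin{theorem}\cite{hirsch,cresson,sabbagh} \label{thm:nhim}
\begin{romannum}
 \item The fibers $W^s(c)$ and $W^u(c)$ are immersed surfaces whose local parts depend continuously on $c$. The union $W^s(\cC)$ of the stable fibers is an immersed four-dimensional manifold.
 \item Let a two-dimensional $C^1$ disc $D$ meet $W^s(\cC)$ transversally at a point of $W^s(c)$. If $n_j\to\infty$ and $\tau^{n_j}c\to c_*$, then every compact disc in $W^u(c_*)$ is a $C^1$ limit of discs contained in $\Psi^{n_j}(D)$.
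\end{romannum}
\end{theorem}

\section{Energy drift in the sampled-data models} \label{sec:main}

\begin{theorem} \label{thm:main}
For every $0<E_1<E_2$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $\Psi_h$ be a model of the system~\eqref{eq:V} that satisfies Assumption~\ref{ass:model}. Then there is $h_0>0$ such that, for every $0<h<h_0$, each neighborhood of each point of $\cA$ contains a point $X_0$ whose forward orbit stays in $\cK$ and accumulates at every point of $\cA$. In particular, every number in $[E_1,E_2]$ is a limit point of the sequence $H(\Psi_h^nX_0)$.
\end{theorem}

We first describe the orbits along which $z$ makes a single excursion. We then select those that change the level $I$, and finally we concatenate them.

\subsection{Asymptotic orbits}

Put $m=(w,c)$ and $F=f\times\tau$. The matrix $A$ has eigenvalues $e^{\mp\kappa h}$, with eigenvectors $v^\pm$ whose first entry is $1$. As $h\to0$ we have $\kappa\to1$ and $v^\pm\to(1,\mp1)$. For $|w|\le1/10$, $I\in J^+$ and $|s|\le1$, define
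\begin{equation} \label{eq:wave}
 Y_n^\pm=\big(F^nm,\ 2\sqrt2\,e^{\mp\kappa(s+nh)}v^\pm\big)\;,\qquad
 \Omega^\pm(m,s)=\lim_{n\to\pm\infty}\Psi^{-n}(Y_n^\pm)\;.
\end{equation}
The sequences $Y_n^\pm$ are orbits of $\Psi^0$. The case $h=0$ will mean the same definition for the exact flows, with a continuous time $t$ in place of $nh$.

\begin{lemma} \label{lem:wave}
For small $\varepsilon\ge0$ and small $h\ge0$, the maps $\Omega^\pm$ exist and are $C^2$.
\begin{romannum}
 \item For $\pm n\ge0$, the points $\Psi^n\Omega^\pm$ lie in a compact subset of $\cK$. The difference $\Psi^n\Omega^\pm-Y_n^\pm$ and its first two derivatives in $(m,s)$ are $\cO(e^{-2|n|h})$. The bounds are uniform in $h$ and, for the exact flow, in $\varepsilon$.
 \item The maps commute with the reflection, and $\Psi\Omega^\pm(m,s)=\Omega^\pm(Fm,s+h)$ whenever both sides are defined.
 \item As $h\to0$, they converge in $C^2$ to the maps of the exact flow. As $\varepsilon\to0$, the latter converge in $C^2$ to $(m,\gamma(s))$.
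\end{romannum}
\end{lemma}

\begin{proof}
We treat $\Omega^+$ and put $t=nh$. Write $\Psi^{-1}=(\Psi^0)^{-1}+hR$, where $R$ is smooth in $(h,X)$ and is $\cO(|\zeta|^3)$.

For $\zeta=0$ and $|w|\le2$, the Jacobian of $D_H$ is block diagonal, with blocks of norm at most $11\mu$, $1$ and $1$. Hence $\|Df\|\le1+h/8$ on $|w|\le2$. Likewise, $\|D\Psi^{-1}\|\le1+5h/4$ on a fixed neighborhood of $\{|w|\le7/4,\ I\in J^+,\ \zeta=0\}$. The higher derivatives of both maps are $\cO(h)$.

By Lemma~\ref{lem:kam} and the chain rule, the $j$th derivatives of $F^nm$ are $\cO(e^{jt/8})$. The $\zeta$-component of $Y_n$ and its derivatives are $\cO(e^{-\kappa t})$, and $3\kappa>11/4$. Thus, with $\partial$ denoting differentiation in $(m,s)$,
\[
 \partial^j[R(Y_n)]=\cO(e^{-\beta_jt})\;,\qquad\beta_j=\tfrac{11}4-\tfrac j8>2\;,\qquad0\le j\le3\;.
\]
For large $N$, put $\delta_n=\Psi^{n-N}(Y_N)-Y_n$. Then $\delta_N=0$ and
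\begin{equation} \label{eq:delta}
 \delta_n=\Psi^{-1}(Y_{n+1}+\delta_{n+1})-\Psi^{-1}(Y_{n+1})+hR(Y_{n+1})\;.
\end{equation}
We claim that, for some fixed $T$, we have $\partial^j\delta_n=\cO(e^{-\beta_jt})$ when $T\le t\le Nh$ and $j\le3$, uniformly in $N$ and $h$. Since $\beta_j>5/4$, this follows by summation from
\[
 |\partial^j\delta_n|\le(1+5h/4)\,|\partial^j\delta_{n+1}|+Che^{-\beta_jt}\;.
\]
For $j=0$ the inequality holds as long as the points stay in the neighborhood above. The resulting bound shows that they do when $T$ is large. For $j\ge1$, differentiate~\eqref{eq:delta}. Apart from $D\Psi^{-1}\partial^j\delta_{n+1}$ and $h\partial^j[R(Y_{n+1})]$, each term is bounded by a product of $Ch$, one factor $|\partial^i\delta_{n+1}|$ with $i<j$, and derivatives of total order $j-i$ that grow at most like $e^{(j-i)t/8}$. Induction on $j$ proves the claim.

Replacing $N$ by $N+1$ changes $\delta_N$ by $\cO(he^{-11Nh/4})$, and hence changes $\delta_n$ by $\cO(he^{-3Nh/2})$. The remaining interval $0\le t\le T$ has fixed length, and on it the iterates of $\Psi^{-1}$ converge with all derivatives to the exact flow. The limit~\eqref{eq:wave} therefore exists, with error $\cO(e^{-3Nh/2})$. The uniform $C^3$ bounds make the convergence hold in $C^2$, which gives the estimates in (i). The same proof, with integrals in place of sums, applies to the exact flow. Statement (ii) follows from~\eqref{eq:wave}.

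For bounded $Nh$, the approximants converge as $h\to0$ to those of the exact flow, and these are continuous in $\varepsilon$. The uniform error and $C^3$ bounds give the convergence in (iii). At $h=\varepsilon=0$ the limit is $(m,\gamma(s))$, because $\gamma(s)=2\sqrt2e^{-s}(1,-1)+\cO(e^{-3s})$. The orbits of these limit points satisfy $|w|<7/4$ and $|\zeta|\le\sqrt2$, so the perturbed orbits stay in a compact subset of $\cK$.
\end{proof}

\subsection{The scattering map}

A solution of
\begin{equation} \label{eq:match}
 \Omega^-(m,s)=\Omega^+(m',s')
\end{equation}
gives an orbit that follows $F^nm$ in the past and $F^nm'$ in the future.

\begin{lemma} \label{lem:scat}
There are $\rho,\varepsilon_0>0$, independent of the model, such that the following holds for $0<\varepsilon<\varepsilon_0$ and small $h$. On the set $|w|\le\rho$, $|\theta|\le\rho$, $I\in J$, equation~\eqref{eq:match} has a $C^2$ solution $s=s(m)$, $s'=s'(m)$, $m'=\sigma(m)=(w',\theta',I')$ with these properties.
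\begin{romannum}
 \item The curve $s\mapsto\Omega^-(m,s)$ crosses the hypersurface parametrized by $\Omega^+$ transversally. The map $\sigma$ commutes with the reflection. If $m$ and $Fm$ are in its domain, then $\sigma(Fm)=F\sigma(m)$ and $s(Fm)=s(m)+h$.
 \item At $w=0$ we have $w'=0$ and $\partial\theta'/\partial\theta>0$. In the coordinates $(\xi,\eta)$, the matrix $L_c=\partial w'/\partial w\,(0,c)$ is within $1/100$ of the identity.
 \item The gain $\Delta=(I'^2-I^2)/2$ satisfies
 \[
  \Delta(w,c)=\Delta(0,c)+q_c(w)+o(|w|^2)\;.
 \]
 For $w\ne0$, the quadratic form $q_c(w)$ is positive if $|\xi|\ge\frac32|\eta|$ and negative if $|\xi|\le\frac23|\eta|$.
\end{romannum}
\end{lemma}

\begin{proof}
Near the points $(m,\gamma(s))$ with $|s|\le1/2$, the functions $(m,p_z,H_z)$ are coordinates, and $\ddot z_0(s)\ne0$. By Lemma~\ref{lem:wave}(iii), we can match the first five coordinates in~\eqref{eq:match} for $|w|\le1/20$, $I\in J$ and $|s|\le1/4$. This determines $(m',s')$ as a function of $(m,s)$ that is $C^2$-close to the identity. One equation remains:
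\[
 d(m,s):=H_z(\Omega^-(m,s))-H_z(\Omega^+(m',s'))=0\;.
\]

Consider first the exact flow. Along it, $\dot H_z=-4\varepsilon z^3\dot z(\cos\theta+x^2)$, and $H_z$ tends to zero on both half-orbits. So $d$ is the integral of $\dot H_z$ over the backward orbit of $\Omega^-$ and the forward orbit of $\Omega^+$. By Lemma~\ref{lem:wave} and dominated convergence, $d/\varepsilon$ converges in $C^1$, as $\varepsilon\to0$, to a function $M(m,s)$. At $w=0$, integration by parts gives
\[
 M=-I\int_\RE z_0(t+s)^4\sin(\theta+It)\,\rd t=-\frac{2\pi I^2(I^2+4)}{3\sinh(\pi I/2)}\,\sin(\theta-Is)\;.
\]
For $w=0$, $\theta=0$ and every $I\in J$, this has a simple zero at $s=0$. Choose $s_0\le1/4$ and $\rho\le1/20$ so that, on the stated domain, $\partial_sM\ne0$ for $|s|\le s_0$ and $M$ has opposite signs at $\pm s_0$.

For small $\varepsilon>0$ the same is true of $d$. Its unique zero $s(m)$ defines $\sigma$. This zero is bounded in $C^1$ as $\varepsilon\to0$, so $\sigma$ tends to the identity in $C^1$. By uniqueness, $w'$ is odd in $w$, while $s$, $\theta'$ and $I'$ are even. This gives (ii) and the expansion in (iii).

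The exact flow conserves $H$, and $\dot H_x=-2\varepsilon z^4x\dot x$. Hence
\[
 \Delta=H_x(w)-H_x(w')=2\varepsilon\int_\RE z^4x\dot x\,\rd t\;.
\]
At $w=0$ we have $x\equiv0$, so the quadratic part of this integral involves only the first variation of $x$. As $\varepsilon\to0$, that variation tends to $\xi e^{\mu t}+\eta e^{-\mu t}$. Dominated convergence gives, uniformly in $c$,
\[
 \frac{q_c(w)}\varepsilon\longrightarrow2\mu\,\big(e^{-2\mu s}\xi^2-e^{2\mu s}\eta^2\big)\int_\RE z_0(t)^4e^{2\mu t}\,\rd t\;,
\]
where $s$ is the zero of $M$ and $|s|\le1/4$. The signs in (iii) follow for small $\varepsilon$.

Now fix such an $\varepsilon$ and let $h\to0$. The function $d$ converges in $C^2$ to that of the exact flow, so $s(m)$ and $\sigma$ exist and converge in $C^2$. All the strict inequalities therefore persist. Transversality is the condition $\partial_sd\ne0$. The symmetry and the identities in (i) follow from Lemma~\ref{lem:wave}(ii) and uniqueness.
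\end{proof}

The term $\Delta(0,c)$ vanishes for the exact flow. For the model it is an energy error that could outweigh the quadratic term. Symplecticity provides a phase at which it is exactly zero.

\begin{lemma} \label{lem:zero}
In the setting of Lemma~\ref{lem:scat}, with $h>0$ small, for every $I\in J$ there is $c_*=(\theta_*,I)$ with $|\theta_*|<\rho$ and $\Delta(0,c_*)=0$.
\end{lemma}

\begin{proof}
Let $\vartheta=p_x\,\rd x+I\,\rd\theta+p_z\,\rd z$. The form $\Psi^*\vartheta-\vartheta$ is closed on $\cK$. It integrates to zero over the invariant circles of $\cC$, which generate the first homology of $\cK$. So it equals $\rd B$ for some function $B$. On $\cC$ we have $B=b(I)$ with $b'=I\alpha'$. The function $e(I)=I\alpha(I)-b(I)$ has derivative $\alpha>0$.

For an arc $\beta$ from $X$ to $\Psi X$, put $\cE(\beta)=\int_\beta\vartheta-B(X)$. Then
\[
 \cE(\Psi\beta)=\int_\beta\vartheta+\big(B(\Psi X)-B(X)\big)-B(\Psi X)=\cE(\beta)\;.
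\]

Fix $I$ and set $w=0$. By Lemma~\ref{lem:scat}(i), $I'$ has period $\alpha(I)$ in $\theta$. Suppose that it attains its minimum $I_{\min}$ at $\theta_0\in[0,\alpha(I)]$. For $\theta_0\le\theta\le\theta_0+\alpha(I)$ and $m=(0,\theta,I)$, consider the arcs
\[
 \beta^-=(m,0)\;,\qquad\beta=\Omega^-(m,s(m))\;,\qquad\beta^+=(\sigma(m),0)\;.
\]
Each joins a point to its image. As $n\to\pm\infty$, the $C^1$ distance between $\Psi^n\beta$ and $\Psi^n\beta^\pm$ decays exponentially, and the lengths grow at most linearly. Thus $\cE(\beta^-)=\cE(\beta)=\cE(\beta^+)$.

Along $\beta^+$, the angle $\theta'$ increases monotonically by $\alpha(I_{\min})$. Hence
\[
 e(I)=\cE(\beta^-)=\int_{\beta^+}I'\,\rd\theta'-b(I_{\min})\ge e(I_{\min})\;,
\]
so $I_{\min}\le I$. Starting from a maximum gives $I_{\max}\ge I$. The intermediate value theorem yields $\theta_*$.
\end{proof}

\subsection{Changing the level}

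We now let the $x$-oscillator leave its saddle along $W_f^u$ and come back close to it. The excursion of $z$ then places it on $W_f^s$, and the bead receives the difference in energy.

\begin{lemma} \label{lem:step}
Let $c_*=(\theta_*,I)$ be as in Lemma~\ref{lem:zero}, with $I\in\operatorname{int}J$. There are points $c'=(\theta',I')$, with $I'-I$ nonzero, of either prescribed sign and arbitrarily small, such that $W^u(c_*)$ meets $W^s(\cC)$ transversally at a point of $W^s(c')$. Each such intersection persists when $c_*$ is moved slightly, and $c'$ then moves continuously.
\end{lemma}

\begin{proof}
Take $\xi_0,\eta_0$ from Lemma~\ref{lem:lines}. Since $1<\lambda<3/2$, there is an integer $j$ for which $\xi_0\lambda^j/\eta_0$ lies in $[2,3]$, and another for which it lies in $[1/3,1/2]$. Choose the first for a gain and the second for a loss.

By Lemma~\ref{lem:scat}(ii), the image under $L_{c_*}$ of the line $\eta=\eta_0$ crosses the line $\xi=\xi_0\lambda^j$ transversally, at a point $L_{c_*}\hat w$ with $\hat w=(\hat\xi,\eta_0)$. Both $\hat w$ and $L_{c_*}\hat w$ have positive coordinates. The ratio $\hat\xi/\eta_0$ exceeds $3/2$ in the first case and is less than $2/3$ in the second. So $q_{c_*}(\hat w)$ has the prescribed sign.

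As $k\to\infty$, the maps $v\mapsto\lambda^kw'(\lambda^{-k}v,c_*)$ converge in $C^1$ on bounded sets to $L_{c_*}$. By Lemma~\ref{lem:lines}, arcs of $\lambda^kW_f^u$ and of $\lambda^kW_f^s=\lambda^j\lambda^{k-j}W_f^s$ converge to the relevant segments of the two lines. For large $k$, we therefore obtain
\[
 w_k=\lambda^{-k}(\hat w+o(1))\in W_f^u\;,\qquad w'(w_k,c_*)\in W_f^s\;,
\]
and the image of $W_f^u$ under $w'(\cdot,c_*)$ crosses $W_f^s$ transversally there. Since $\Delta(0,c_*)=0$,
\[
 \Delta(w_k,c_*)=\lambda^{-2k}\big(q_{c_*}(\hat w)+o(1)\big)\;.
\]
This has the prescribed sign and tends to zero.

Fix a large $k$. By Lemma~\ref{lem:wave}(i), the points $\Omega^-(w,c_*,s)$, with $w$ on the arc of $W_f^u$ through $w_k$, form a two-dimensional piece of $W^u(c_*)$. Similarly, the points $\Omega^+(w',c',s')$, with $w'$ on the arc of $W_f^s$ and $c'$ free, form a four-dimensional piece of $W^s(\cC)$. Each of them lies in $W^s(c')$.

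On the first piece, the intersection is given by two equations, $d=0$ and $w'\in W_f^s$. We have $\partial_sd\ne0$, and the second equation has a simple zero along $d=0$. The intersection is thus transversal. It persists because the first piece depends continuously, in $C^1$, on $c_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\varepsilon_0$ from Lemma~\ref{lem:scat}, fix $0<\varepsilon<\varepsilon_0$, and let $h$ be small enough for all the preceding lemmas. For an open set $\cU\subset\cK$, put
\[
 \cR(\cU)=\{c\in\cC:\ I(c)\in\operatorname{int}J,\ W^s(c)\cap\cU\ne\emptyset\}\;.
\]
This set is open by Theorem~\ref{thm:nhim}(i). Call a level $I$ \emph{irrational} if $\alpha(I)/2\pi$ is irrational. Such levels are dense because $\alpha'>0$.

\emph{Claim: if $\cR(\cU)$ is not empty, then its levels are dense in $J$.}

Let $Q$ be the closure in $\operatorname{int}J$ of the set of these levels, and let $I_*\in Q$. Take $c_*=(\theta_*,I_*)$ and one of the points $c'$ from Lemma~\ref{lem:step}, with $I'\in\operatorname{int}J$. There are points $c\in\cR(\cU)$ on irrational levels $I$ arbitrarily close to $I_*$. For these levels, $W^u(\theta_*,I)$ meets $W^s(\cC)$ transversally in a fiber whose base point is arbitrarily close to $c'$.

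Choose a disc in $\cU$ that is transverse to $W^s(\cC)$ at a point of $W^s(c)$. The orbit of $c$ accumulates at $(\theta_*,I)$. By Theorem~\ref{thm:nhim}(ii), iterates of the disc also meet stable fibers with base points arbitrarily close to $c'$. The map $\Psi$ preserves the level of a fiber, so $I'\in Q$.

Thus every point of $Q$ is a limit of other points of $Q$, both from above and from below. If $Q$ were a proper subset of $\operatorname{int}J$, some complementary interval would have an endpoint in $Q$, and that endpoint would violate this property. The claim follows.

Now let $\cU_1\subset\cK$ be an open neighborhood of a point of $\cA$. That point belongs to $\cR(\cU_1)$. Let $(c_j)$ be a sequence in $\cA$ that accumulates at every point of $\cA$, and put $n_0=0$.

Suppose that $\cR(\cU_j)\ne\emptyset$. By the claim, $\cU_j$ contains a point $X$ in a stable fiber whose level is irrational and within $1/j$ of that of $c_j$. Hence $\Psi^{n_j}X$ is within $2/j$ of $c_j$ for some $n_j>n_{j-1}$. Choose an open neighborhood $\cU_{j+1}$ of $X$, with compact closure in $\cU_j$, whose points all have this property and stay in $\cK$ up to time $n_j$. Since it contains $X$, we again have $\cR(\cU_{j+1})\ne\emptyset$.

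The intersection of the sets $\cU_j$ is not empty, and any of its points serves as $X_0$. \hfill$\square$

\begin{remark}
Assumption~\ref{ass:model}(iv) was used only to know that $f$ is analytic and that its separatrices do not coincide. For another model that satisfies (i)--(iii) with analytic $f$, the conclusion holds at each small $h$ for which they do not coincide. We have not verified this condition for implicit Runge--Kutta methods.
\end{remark}

\subsection{Energy balance under sample and hold} \label{sec:balance}

Let $\Psi_h(X,u)$ be a model with input that reduces to $\Psi_h(X)$ at $u=0$. Passivity with a storage function $S$ and a real output $\tilde y$ requires
\begin{equation} \label{eq:passive}
 S(\Psi_h(X,u))-S(X)\le h\,u\,\tilde y(X,u)\;.
\end{equation}

\begin{corollary} \label{cor:storage}
Let $\varepsilon$, $h$ and the model be as in Theorem~\ref{thm:main}. Suppose that~\eqref{eq:passive} holds on $\cK$ for some functions $S$ and $\tilde y$, which need not be continuous. Then
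\[
 \sup_\cK|S-H|\ge\tfrac12(E_2-E_1)\;.
\]
If $S$ is continuous, then it is constant on $\cA$. In particular, $\Psi_h$ is not the time-$h$ flow of any autonomous Hamiltonian $\tilde H$ with $\sup_\cK|\tilde H-H|<(E_2-E_1)/2$.
\end{corollary}

\begin{proof}
With $u=0$, the function $S$ does not increase along the orbit $(X_n)$ of Theorem~\ref{thm:main}. For $n<n'$ this gives $H(X_{n'})-H(X_n)\le2\sup_\cK|S-H|$, and the left side comes arbitrarily close to $E_2-E_1$. If $S$ is continuous, its value at each point of $\cA$ is the limit of the monotone sequence $S(X_n)$. The last statement follows by applying the first argument to the conserved function $\tilde H$.
\end{proof}

The representation of the model as a sampled PH system in~\cite{castanos} is therefore a statement about formal series. For this system it cannot be made exact by any summation of the series, nor by any other choice of a nearby Hamiltonian.

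\subsection*{Example: RATTLE (continued)}

Apply the held damping law $u_n=-Ky_n$, with $K>0$, to the RATTLE model. Fix $\varepsilon$ and $h$ as in Theorem~\ref{thm:main}, and let $\delta>0$. A finite segment of the unforced orbit climbs from energy below $E_1+\delta$ to energy above $E_2-\delta$. By continuity, the damped model does the same for all sufficiently small $K$ and for an open set of initial states. Under the continuous law $u=-Ky$, the energy of the physical system never increases. Hence no small sampling period makes the model reproduce this dissipation, even approximately, for all small gains at once.

\section{Conclusions}

For an explicit, weakly coupled polynomial system with three degrees of freedom, symplectic kick--drift models have an energy drift that does not shrink with the sampling period. The drift occurs at every sufficiently small period and at every order of accuracy. Near conservation of energy, and with it the passivity suggested by backward error analysis, is thus in general limited to finite time horizons.

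The drift needs a time of order at least $e^{c/h}$, by the estimates recalled in the introduction, and our proof gives no upper bound on that time. It also leaves open the case of two degrees of freedom, which includes the double pendulum of~\cite{castanos}.

\begin{thebibliography}{99}

\bibitem{arnold} V.~I. Arnold, \emph{Instability of dynamical systems with several degrees of freedom}, Soviet Math. Dokl., 5 (1964).

\bibitem{benettin} G.~Benettin and A.~Giorgilli, \emph{On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms}, J. Statist. Phys., 74 (1994).

\bibitem{castanos} F.~Casta\~nos, H.~Michalska, D.~Gromov and V.~Hayward, \emph{Discrete-time models for implicit port-Hamiltonian systems}, arXiv:1501.05097, 2015.

\bibitem{celledoni} E.~Celledoni and E.~H. H{\o}iseth, \emph{Energy-preserving and passivity-consistent numerical discretization of port-Hamiltonian systems}, arXiv:1706.08621, 2017.

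\bibitem{clarke} A.~Clarke and D.~Turaev, \emph{Arnold diffusion in multidimensional convex billiards}, Duke Math. J., 172 (2023).

\bibitem{cresson} J.~Cresson and S.~Wiggins, \emph{A $\lambda$-lemma for normally hyperbolic invariant manifolds}, Regul. Chaotic Dyn., 20 (2015).

\bibitem{delshams} A.~Delshams, R.~de~la Llave and T.~M. Seara, \emph{Geometric properties of the scattering map of a normally hyperbolic invariant manifold}, Adv. Math., 217 (2008).

\bibitem{fiedler} B.~Fiedler and J.~Scheurle, \emph{Discretization of homoclinic orbits, rapid forcing and ``invisible'' chaos}, Mem. Amer. Math. Soc., 119 (1996).

\bibitem{ge} Z.~Ge and J.~E. Marsden, \emph{Lie--Poisson Hamilton--Jacobi theory and Lie--Poisson integrators}, Phys. Lett. A, 133 (1988).

\bibitem{gelfreich} V.~Gelfreich and D.~Turaev, \emph{Arnold diffusion in a priori chaotic symplectic maps}, Comm. Math. Phys., 353 (2017).

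\bibitem{gidea} M.~Gidea, R.~de~la Llave and T.~M. Seara, \emph{A general mechanism of diffusion in Hamiltonian systems: qualitative results}, Comm. Pure Appl. Math., 73 (2020).

\bibitem{hairer2003} E.~Hairer, \emph{Global modified Hamiltonian for constrained symplectic integrators}, Numer. Math., 95 (2003).

\bibitem{hairer} E.~Hairer, C.~Lubich and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.

\bibitem{hirsch} M.~W. Hirsch, C.~C. Pugh and M.~Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{mattioni} M.~Mattioni, A.~Moreschini, S.~Monaco and D.~Normand-Cyrot, \emph{On feedback passivation under sampling}, arXiv:2103.10078, 2021.

\bibitem{moser1956} J.~Moser, \emph{The analytic invariants of an area-preserving mapping near a hyperbolic fixed point}, Comm. Pure Appl. Math., 9 (1956).

\bibitem{moser1962} J.~Moser, \emph{On invariant curves of area-preserving mappings of an annulus}, Nachr. Akad. Wiss. G\"ottingen Math.-Phys. Kl. II, (1962).

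\bibitem{nelson} E.~Nelson, \emph{Topics in Dynamics I: Flows}, Princeton University Press, 1969.

\bibitem{reich} S.~Reich, \emph{Symplectic integration of constrained Hamiltonian systems by composition methods}, SIAM J. Numer. Anal., 33 (1996).

\bibitem{rudin} W.~Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.

\bibitem{sabbagh} L.~Sabbagh, \emph{An inclination lemma for normally hyperbolic manifolds with an application to diffusion}, Ergodic Theory Dynam. Systems, 35 (2015).

\bibitem{shang} Z.~Shang, \emph{KAM theorem of symplectic algorithms for Hamiltonian systems}, Numer. Math., 83 (1999).

\bibitem{ushiki} S.~Ushiki, \emph{Sur les liaisons-cols des syst\`emes dynamiques analytiques}, C. R. Acad. Sci. Paris S\'er. A, 291 (1980).

\end{thebibliography}

\end{document}
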